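\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,mdframed,tikz}
\usetikzlibrary{automata}

\renewcommand{\paragraph}[1]{\smallskip\noindent\emph{#1}~}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\sh}{\mathsf{sh}}
\newcommand{\Act}{\mathrm{Act}}
\newcommand{\Allow}{\mathrm{Allow}}
\newcommand{\risk}{\mathit{risk}}
\newcommand{\last}{\mathit{last}}
\newcommand{\hpath}{\mathit{path}}
\newcommand{\good}{\mathsf{good}}
\newcommand{\bad}{\mathsf{bad}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Splus}{\textbf{(S+)}}
\newcommand{\Pplus}{\textbf{(P+)}}
\newcommand{\Pstar}{\textbf{(P*)}}

\begin{document}
\title{Four States to Rule Out Safe and Permissive Shields in MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Four States to Rule Out Safe and Permissive Shields}
\institute{}
\maketitle

\begin{abstract}
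A shield corrects the decisions of an agent at runtime. Ideally, it makes
every policy safe and leaves safe policies untouched. Heck et al.\ showed that
these goals conflict when safety means reaching a bad state with probability
at most $\nu$, for any $0<\nu<1$. This paper gives a simpler proof. It treats
all thresholds at once on a single MDP with four states and no probabilistic
transitions, and it needs neither a case distinction nor a reduction between
thresholds. No acyclic counterexample has fewer states. As a separate
complement, we construct a saturated shield explicitly, which removes the
axiom of choice from the existence theorem of the same authors.
\end{abstract}

\section{Introduction}
Agents in Markov decision processes (MDPs) are often learned and come without
a proof of safety. Shielding~\cite{alshiekh} places a filter between such an
agent and its environment. The filter sees the execution so far and the
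agent's next proposal, which it may replace. If bad states must be avoided
with certainty, a shield can be both \emph{safe} (every shielded policy meets
the specification) and \emph{permissive} (policies that already meet it are
never corrected). Heck, Mac\'ak, Andriushchenko, \v{C}e\v{s}ka, and
Junges~\cite[Thm.~3]{heck} proved that this fails if the \emph{risk}, i.e.,
the probability of reaching a bad state, is bounded by a threshold $0<\nu<1$.

\paragraph{The known proof.}
The argument in~\cite{heck} has two stages. For $\nu=\frac12$, a fair coin
sends the agent into one of two branches. A safe policy may fail in either
branch but not in both, and a case distinction on the shield's response gives
a contradiction. For general $\nu$, this MDP is embedded into a six-state MDP
whose first step has probabilities $z$, $\nu-\frac z2$, and
$1-\nu-\frac z2$, where $z=\min\{\frac\nu2,\frac{1-\nu}2\}$. This reduces the
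claim to the first stage~\cite[App.~A.2]{heck}.

\paragraph{Let the agent toss the coin.}
Policies may randomize, so the MDP need not contain any probabilities. In
Fig.~\ref{fig:mdp}, the agent says $\alpha$ or $\beta$ twice and fails if its
second answer is $\alpha$. Let it pick the first answer with a coin that shows
$\alpha$ with probability $\nu$. \emph{Repeating} that answer has risk $\nu$,
and so does \emph{tossing again}. A permissive shield accepts both. It then
also accepts repeating after $\alpha$ and tossing again after $\beta$, which
has risk $\nu+(1-\nu)\nu$. The idea of splicing two safe policies into an
unsafe one is taken from~\cite{heck} and, in a memoryless setting, already
occurs in~\cite{junges}. The simplification lies in the MDP and the two
policies, see Tab.~\ref{tab:overview}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[->,>=stealth,initial text=,
  every state/.style={inner sep=1pt,minimum size=25pt}]
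\node[state,initial] (a) at (0,0) {$s_0$};
\node[state] (b) at (2.4,0) {$s_1$};
\node[state] (c) at (4.8,0.6) {$\bad$};
\node[state] (d) at (4.8,-0.6) {$\good$};
\path (a) edge[bend left] node[above] {$\alpha$} (b)
      (a) edge[bend right] node[below] {$\beta$} (b)
      (b) edge node[above] {$\alpha$} (c)
      (b) edge node[below] {$\beta$} (d)
      (c) edge[loop right] (c)
      (d) edge[loop right] (d);
\end{tikzpicture}
\caption{One MDP for all thresholds. Every transition has probability one, and
each sink has a single action.}
\label{fig:mdp}
\end{figure}

\begin{table}[t]
\centering
\caption{The two proofs, for an arbitrary threshold $0<\nu<1$.}
\label{tab:overview}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{lcc}
\toprule
 & Heck et al.~\cite{heck} & Theorem~\ref{thm:main}\\
\midrule
States & 6 (5 for $\nu=\frac12$) & 4\\
Probabilistic transitions & yes & no\\
MDP depends on $\nu$ & yes & no\\
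Case distinction on the shield & yes & no\\
Reduction to $\nu=\frac12$ & yes & no\\
Policies used & deterministic & randomized (cf.\ Rem.~\ref{rem:det})\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
(1)~We prove the impossibility theorem directly from the definitions, with one
MDP of minimal size for all thresholds (Sec.~\ref{sec:strong}).
(2)~Independently, we give an explicit \emph{saturated} shield, i.e., a safe
shield whose set of allowed policies cannot be enlarged
(Sec.~\ref{sec:saturated}). The main proof appears in full in the text. The
two side results are proved in App.~\ref{app:proofs}.

\section{Preliminaries}
We use the definitions of~\cite{heck}, but none of its results.

\paragraph{Markov decision processes.}
An \emph{MDP} $\M=(S,s_0,\Act,\mathcal P)$ has finitely many states and
actions and starts in $s_0$. Each state $s$ has a nonempty set $\Act(s)$ of
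available actions, and $\alpha\in\Act(s)$ leads to $s'$ with probability
$\mathcal P(s,\alpha,s')$. A \emph{path} is a finite sequence
$s_0\alpha_1s_1\cdots s_t$ of transitions of positive probability. A
\emph{sink} is a state that cannot be left, and $\M$ is \emph{acyclic} if only
sinks lie on cycles. A \emph{choice} at $s$ is a distribution over $\Act(s)$.
A \emph{policy} $\pi$ assigns to every path a choice at its last state.

\paragraph{Specifications.}
Fix a set of bad states and a threshold $\nu$. We write $\risk(\pi)$ for the
probability of ever visiting a bad state under $\pi$, and call $\pi$
\emph{safe} if $\risk(\pi)\le\nu$. As in~\cite{heck}, we only consider
instances that have a safe policy.

\paragraph{Histories and shields.}
A \emph{history} $h=s_0d_1\alpha_1s_1\cdots d_t\alpha_ts_t$ consists of a path
$\hpath(h)$ and a choice $d_i$ at $s_{i-1}$ for each step. We write
$\last(h)=s_t$ and abbreviate $\pi(\hpath(h))$ to $\pi(h)$. The history is
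\emph{consistent} with $\pi$ if $d_i=\pi(s_0\alpha_1\cdots s_{i-1})$ for all
$i$. A \emph{shield} $\sh$ maps a history $h$ and a choice $d$ at $\last(h)$
to a choice $\sh(h,d)$ at $\last(h)$. It turns $\pi$ into the policy
$\T_\sh(\pi)$ given recursively by $\T_\sh(\pi)(\tau)=\sh(h,\pi(\tau))$, where
$h$ is the path $\tau$ annotated with the earlier choices of $\T_\sh(\pi)$.
The shield \emph{allows} $\pi$, written $\pi\in\Allow(\sh)$, if
$\T_\sh(\pi)=\pi$. Unrolling the recursion, this says that
\begin{equation}\label{eq:allow}
\sh(h,\pi(h))=\pi(h)\quad\text{for every history $h$ consistent with $\pi$.}
\end{equation}

\section{No Shield with Both Strong Guarantees}
\label{sec:strong}
We state the two guarantees, prove that they conflict, and then examine the
size of the counterexample.

\subsection{The Impossibility Theorem}
\begin{mdframed}[nobreak=true]
\textbf{(S+): Strong Safety.} $\T_\sh(\pi)$ is safe for every policy $\pi$.\\
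\textbf{(P+): Strong Permissiveness.} $\sh$ allows every safe policy.
\end{mdframed}

\begin{theorem}\label{thm:main}
On the acyclic four-state MDP in Fig.~\ref{fig:mdp}, and for every threshold
$0<\nu<1$, each shield violates \Splus{} or \Pplus.
\end{theorem}
\begin{proof}
Identify a choice with the probability it gives to $\alpha$. A policy is then
a triple $(p,x,y)$: it plays $p$ in $s_0$, followed by $x$ after $\alpha$ and
by $y$ after $\beta$. Its risk is $px+(1-p)y$, and a shield $\sh$ allows it
iff
\[
\sh(s_0,p)=p,\qquad
\sh(s_0\,p\,\alpha\,s_1,\;x)=x,\qquad
\sh(s_0\,p\,\beta\,s_1,\;y)=y.
\]
Let $\sh$ satisfy \Pplus. It allows $(\nu,1,0)$ and $(\nu,\nu,\nu)$, since
both have risk $\nu$. For the policy $(\nu,1,\nu)$, the former supplies the
first two equations and the latter supplies the third. So $\sh$ leaves
$(\nu,1,\nu)$ unchanged. Its risk is $\nu+(1-\nu)\nu>\nu$, which
violates~\Splus.\footnote{If paths may also contain transitions of probability
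zero, let the three policies agree on all such paths. Every additional
equation in~\eqref{eq:allow} for the third policy is then an equation for one
of the first two.}\qed
\end{proof}
Geometrically, once $p$ is fixed, the allowed pairs $(x,y)$ form a product
set, whereas the safe pairs are cut out by a slanted line.

Theorem~3 of~\cite{heck} asks, for each $\nu$, for an acyclic MDP with five
states. Adding an unreachable sink to Fig.~\ref{fig:mdp} gives exactly that
statement. The proof in~\cite{heck} has the further feature that its policies
are deterministic. The same argument provides this too.

\begin{remark}[Deterministic policies]\label{rem:det}
Hand the coins to the environment. Let the only action of $s_0$ lead to $s_1$
with probability $\nu$ and to a fifth state $s_2$ otherwise. In both states,
offer three actions named $0$, $\nu$, and $1$, where action $q$ leads to
$\bad$ with probability $q$ and to $\good$ otherwise. A deterministic policy
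is a pair $(x,y)$ with risk $\nu x+(1-\nu)y$, and being allowed is again one
condition on $x$ and one on $y$. A shield that allows the safe pairs $(1,0)$
and $(\nu,\nu)$ thus allows the unsafe pair $(1,\nu)$.
\end{remark}

\subsection{Minimality}
The proof applies \Pplus{} to two safe policies. One would not suffice: for
any safe $\pi$, the shield $(h,d)\mapsto\pi(h)$ satisfies \Splus{} and allows
$\pi$. The number of states cannot be lowered either.

\begin{lemma}\label{lem:minimal}
Every acyclic MDP with at most three states has a shield that satisfies
\Splus{} and \Pplus.
\end{lemma}

\section{An Explicit Saturated Shield}
\label{sec:saturated}
In view of the impossibility, Heck et al.\ relax \Pplus{} to maximality.

\begin{mdframed}[nobreak=true]
\textbf{(P*): Saturated Permissiveness.} No shield $\sh'$ satisfying \Splus{}
has $\Allow(\sh)\subsetneq\Allow(\sh')$.
\end{mdframed}

\noindent
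A shield with \Splus{} and \Pstar{} is \emph{saturated}. For general MDPs,
such a shield is obtained in~\cite[Thm.~5]{heck} from Zorn's lemma on a
lattice of shields. We write one down. It passes a risk budget along the
execution, as in~\cite{brazdil,hamel25}, and makes sure that no branch
receives more budget than it can spend.

Let $L(h)=U(h)=1$ if $h$ contains a bad state. Otherwise, let $L(h)$ and
$U(h)$ be the minimal and maximal probability of reaching a bad state from
$\last(h)$. The \emph{successors} of $(h,d)$ are the histories
$h\,d\,\alpha\,s$, with \emph{weights}
$d(\alpha)\cdot\mathcal P(\last(h),\alpha,s)$. We write $\E_{h,d}[f]$ for the
weighted average of $f$ over these successors. The Bellman equations for
reachability~\cite[Sec.~10.6]{baier} read
\begin{equation}\label{eq:bellman}
L(h)=\min_d\E_{h,d}[L],\qquad U(h)=\max_d\E_{h,d}[U].
\end{equation}
The \emph{fallback} at $h$ is the first action, in a fixed order, that attains
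the minimum.

\begin{definition}[Budget Shield]\label{def:budget}
Let $b(s_0)=\min\{\nu,U(s_0)\}$. A choice $d$ is \emph{affordable} at $h$ if
$\E_{h,d}[L]\le b(h)$. In that case, take the largest $\lambda\in[0,1]$ with
\[
\E_{h,d}[L+\lambda(U-L)]\le b(h),
\]
and put $b=L+\lambda(U-L)$ on the successors of $(h,d)$ of positive weight. On
successors of weight zero, and after unaffordable choices, put $b=U$. The
\emph{budget shield} $\sh_b$ keeps affordable choices and replaces all others
by the fallback.
\end{definition}

\begin{example}
In Fig.~\ref{fig:mdp}, every first choice $0<p<1$ gives budget $\nu$ to both
successors. Hence $\sh_b$ allows $(p,x,y)$ iff $x\le\nu$ and $y\le\nu$. It
resolves the conflict in Theorem~\ref{thm:main} by keeping $(\nu,\nu,\nu)$ and
giving up $(\nu,1,0)$.
\end{example}

\begin{theorem}\label{thm:saturated}
For every MDP and every $\nu\in[0,1]$ that admits a safe policy, the budget
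shield is saturated. This holds without the axiom of choice.
\end{theorem}

\section{Related Work}
\paragraph{Shields and permissive policies.}
The two strong guarantees originate in qualitative shielding~\cite{alshiekh}.
The history-dependent framework, the impossibility theorem, and the notion of
saturation are due to Heck et al.~\cite{heck}. The splicing step in our proof
is an instance of what they call history mixing. We know of no proof of their
theorem other than the original one. Earlier, Junges et
al.~\cite[Ex.~1]{junges} observed that pooling the choices of safe memoryless
schedulers can admit an unsafe scheduler. Dr\"ager et al.~\cite{draeger}
synthesize permissive controllers that are optimal for a numerical penalty.

\paragraph{Risk budgets.}
Br\'azdil et al.~\cite{brazdil} update a risk threshold after each step of an
online planner. Hamel-De le Court et al.~\cite{hamel25,hamel26} build shields
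by adding a budget to the state, and the safety half of
Theorem~\ref{thm:saturated} follows their reasoning. The shields
of~\cite{hamel26} are sound and optimal. This is compatible with
Theorem~\ref{thm:main}, because there the agent also announces how the budget
is split among the successors. In Def.~\ref{def:budget}, the shield fixes the
split itself.

\section{Conclusions and Future Work}
The conflict between safety and permissiveness needs no randomness in the
environment. Two binary decisions of a randomizing agent produce it for every
threshold $0<\nu<1$. Maximal safe shields, in turn, can be described by a
single running budget.

\paragraph{Future work.}
The budget shield uses one value of $\lambda$ for all successors of positive
weight. It would be useful to adapt the split to a given agent and to compare
the result experimentally with the learned shields of~\cite{heck}.

\appendix
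\section{Proofs}
\label{app:proofs}
Theorem~\ref{thm:main} does not depend on anything in this appendix.

\subsection{Minimality}
\begin{proof}[Lemma~\ref{lem:minimal}]
We claim that $\risk(\pi)$ depends only on $\pi(s_0)$. This is clear if no
path has its first bad state at a step $t\ge2$. If such a path exists, its
states up to step $t$ are distinct by acyclicity. Hence $t=2$, the path visits
all states, and its first two states are not sinks. The bad state at step two
is then the only sink, so every policy has risk one. This proves the claim.

Now take the shield that replaces a first choice of risk above $\nu$ by the
first choice of a fixed safe policy, and changes nothing else. It satisfies
both guarantees.\qed
\end{proof}

\subsection{An Explicit Saturated Shield}
Besides~\eqref{eq:bellman}, we use the convergence of value
iteration~\cite[Sec.~10.6]{baier}: if $U_0(h)$ indicates whether $h$ contains
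a bad state and $U_{n+1}(h)=\max_d\E_{h,d}[U_n]$, then $U_n$ increases
pointwise to $U$. Reachability probabilities are limits of finite sums, and
neither these facts nor the proof below require infinitely many simultaneous
selections.

\begin{proof}[Theorem~\ref{thm:saturated}]
Since $L(s_0)\le\nu$, we have $L\le b\le U$ everywhere. The fallback is
therefore always affordable, and $\sh_b(h,d)=d$ iff $d$ is affordable. For
such $d$, the maximality of $\lambda$ gives
\begin{equation}\label{eq:budget}
\E_{h,d}[b]=\min\{b(h),\E_{h,d}[U]\}.
\end{equation}

\paragraph{Proof of \Splus.}
A shielded policy plays only affordable choices. By~\eqref{eq:budget}, its
expected budget after $n$ steps is at most $b(s_0)\le\nu$. The budget is
nonnegative and equals one once a bad state has been visited. So the
probability of such a visit within $n$ steps is at most $\nu$, for every $n$.

\paragraph{Proof of \Pstar.}
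Let $\sh'$ satisfy \Splus{} and $\Allow(\sh_b)\subseteq\Allow(\sh')$. Call a
history affordable if each of its choices was affordable when it was made. Let
$\risk(\pi,h)$ be one if $h$ contains a bad state, and otherwise the
probability that $\pi$, continued from $\hpath(h)$, reaches one. For
affordable $h$, define
\[
W(h)=\sup\{\risk(\pi,h)\mid \pi\in\Allow(\sh'),\ h\text{ consistent with }\pi\}.
\]
The set is nonempty, because $\sh_b$ allows the policy that follows $h$ and
plays the fallback elsewhere. Thus $L\le W\le U$. Moreover,
\begin{equation}\label{eq:splice}
W(h)\ge\E_{h,d}[W]\quad\text{if $h$ is affordable and $d$ is affordable at $h$.}
\end{equation}
To see this, pick for each of the finitely many successors $h'$ of $(h,d)$ a
policy that attains $W(h')$ up to $\varepsilon>0$. These policies agree along
$h$ and play $d$ at $h$. Follow each of them on the paths that begin with its
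$\hpath(h')$, and a fixed one of them on all other paths. The resulting policy
is allowed by $\sh'$ due to~\eqref{eq:allow}, and its risk from $h$ is at
least $\E_{h,d}[W]-\varepsilon$.

\emph{Step 1: $W\ge b$.} We show $W-b\ge U_n-U$ on all affordable histories by
induction on $n$, and then let $n\to\infty$. The case $n=0$ follows from
$W\ge U_0$ and $b\le U$. For the induction step, suppose first that some
choice is unaffordable at $h$. A suitable convex combination $d$ of this
choice and the fallback has $\E_{h,d}[L]=b(h)$. Then~\eqref{eq:splice} gives
$W(h)\ge b(h)$, which suffices as $U_{n+1}\le U$. Otherwise, all choices are
affordable, and we take $d$ with $\E_{h,d}[U_n]=U_{n+1}(h)$.
By~\eqref{eq:budget} and~\eqref{eq:bellman},
\[
\E_{h,d}[b-U]=\min\{b(h)-\E_{h,d}[U],\,0\}\ge b(h)-U(h).
\]
Together with~\eqref{eq:splice} and the induction hypothesis, this yields
\[
W(h)\ge\E_{h,d}[U_n+b-U]\ge U_{n+1}(h)+b(h)-U(h).
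\]

\emph{Step 2: $W=b$.} We use induction on the length of the affordable
history. As $\sh'$ satisfies \Splus, we have
$W(s_0)\le\min\{\nu,U(s_0)\}=b(s_0)$. Let $W(h)=b(h)$, let $d$ be affordable
at $h$, and let $h'$ be a successor of $(h,d)$. If $b(h')=U(h')$, then
$W(h')\le b(h')$. Otherwise, $h'$ has positive weight and $\lambda<1$, so
\[
\E_{h,d}[b]=b(h)=W(h)\ge\E_{h,d}[W].
\]
By Step~1, $W\ge b$ on all successors. In both cases, $W(h')=b(h')$ follows.

Finally, suppose that $\pi\in\Allow(\sh')\setminus\Allow(\sh_b)$. Take a
shortest history $h$ consistent with $\pi$ at which $d=\pi(h)$ is
unaffordable. Then $h$ is affordable and
$W(h)\ge\risk(\pi,h)\ge\E_{h,d}[L]>b(h)$, contradicting Step~2.\qed
\end{proof}

\end{document}
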